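# Optimal Stability of Empirical Risk Minimizers over Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning problem may have many different parameters of nearly optimal risk, and a small change to the data or the optimizer could then change the trained model entirely. Caponnetto and Rakhlin (2006) showed that this does not happen over Donsker classes: the parameters whose empirical risk is within $o(n^{-1/2})$ of the minimum form a set of vanishing diameter. We prove the same conclusion, with the same tolerance, for every bounded Glivenko–Cantelli class, however slowly its empirical risks converge. We then show that the trained model is also stable when $o(n)$ observations are resampled and $o(\sqrt n)$ are changed adversarially. None of these three orders can be improved. Finally, for every polynomial entropy exponent, we determine up to constants the worst-case limiting effect of a tolerance $t/\sqrt n$ and of resampling a fixed fraction of the data.

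## 1. Introduction

A model trained by empirical risk minimization (ERM) depends on details that the practitioner does not control, such as which observations were recorded and where the optimizer stopped. Uniform convergence ensures that these details have little effect on the *risk* of the model. It does not obviously control their effect on the model itself, since two parameters with equal risk may make their errors on entirely different examples.

Much of the classical literature on the stability of ERM concerns weaker properties or small classes. Kearns and Ron (1999) bound the change in risk caused by deleting one observation, and Mukherjee et al. (2006) characterize consistency of ERM by a leave-one-out condition. Kutin and Niyogi (2002) and Rubinstein and Simma (2012) show that the stability of ERM over a finite class depends sharply on whether the risk minimizer is unique.

The main general result for multiple risk minimizers is due to Caponnetto and Rakhlin (2006). For a bounded Donsker class, they prove that the $L^2$ diameter of the set of $o(n^{-1/2})$-almost-minimizers tends to zero in probability. Rakhlin and Caponnetto (2006) apply this to clustering. However, the proof passes to the Gaussian limit of the empirical process, which does not exist for many nonparametric models. Kur et al. (2023) obtain stability beyond Donsker classes, but for least squares over convex classes, where the risk minimizer is unique.

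This leaves the question of whether stability at the scale $n^{-1/2}$ needs a uniform central limit theorem, or only a uniform law of large numbers. We show that the law of large numbers suffices.

The main observation is that, on any finite partition of the sample space, the cell counts fluctuate by about $\sqrt n$ observations. Apply the uniform law of large numbers to *these observations alone*. Their total loss is then a linear function of the counts, up to a uniform error $o(\sqrt n)$. The empirical process may diverge, but it contains an independent finite-dimensional Gaussian summand, and this summand breaks near-ties.

Our contributions are the following.

- We bound the diameter of the set of almost-minimizers of any bounded Glivenko–Cantelli class using only the Gaussian width of a finite net (Theorem 1).
- We show that ERM over such a class is approximated by penalized ERM over a finite class that does not depend on $n$ (Theorem 2).
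- We prove stability under resampling and corruption at the largest possible orders (Theorem 3 and Corollary 2).
- We find the optimal limiting rates under polynomial entropy, including the logarithm at the critical exponent (Theorem 4).

Section 2 sets up the problem. Section 3 studies almost-minimizers on one sample, and Section 4 compares different samples and derives the rates. Section 5 compares the results with earlier theory, and Section 6 concludes.

## 2. The Stability Problem

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a distribution $P$ on $\mathcal Z$, with empirical measure $P_n$. A *model* is a family of measurable losses $\ell_\theta:\mathcal Z\to[0,1]$, $\theta\in\Theta$. We take $\Theta$ countable to avoid measurability questions. Write $R(\theta)=P\ell_\theta$ and $\widehat R_S(\theta)=P_n\ell_\theta$. Norms and inner products of functions are those of $L^2(P)$, and $h^\circ=h-Ph$.

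**Definition 1.** The model is *Glivenko–Cantelli* (GC) if $\mathbb E\sup_\theta|\widehat R_S(\theta)-R(\theta)|\to0$.

**Definition 2.** The set of *$\varepsilon$-almost-minimizers* is
$$\widehat\Theta_S^\varepsilon=\{\theta:\widehat R_S(\theta)\le\inf\nolimits_\vartheta\widehat R_S(\vartheta)+\varepsilon\}.$$
The diameter of $A\subseteq\Theta$ is $\operatorname{diam}A=\sup_{\theta,\theta'\in A}\|\ell_\theta-\ell_{\theta'}\|$.

Every $\theta\in\widehat\Theta_S^\varepsilon$ satisfies the standard bound
$$R(\theta)\le\inf R+\varepsilon+2\sup\nolimits_\vartheta|\widehat R_S(\vartheta)-R(\vartheta)|.\tag{1}$$
So if the model is GC and $\varepsilon\to0$, the risks of almost-minimizers differ by $o_P(1)$, uniformly.

**Definition 3.** Let $G$ be the centered Gaussian process with $\mathbb E\,G(h)G(h')=\langle h^\circ,h'^\circ\rangle$. The *width* of a finite set $H\subset L^2(P)$ is $w(H)=\mathbb E\max_{h\in H}G(h)$. We call $H$ an *$r$-net* if every $\ell_\theta$ is within distance $r$ of $H$, and write $w_r$ for the infimum of $w(H)$ over finite $r$-nets.

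Similarly, for a compact subset $K$ of a Euclidean space, let $w(K)=\mathbb E\max_{b\in K}\langle g,b\rangle$ with $g$ standard Gaussian.

We use the preservation theorem of van der Vaart and Wellner (2000) in the following form: if $\mathcal F_1,\dots,\mathcal F_k$ are uniformly bounded GC classes and $\varphi:\mathbb R^k\to\mathbb R$ is continuous, then $\{\varphi(f_1,\dots,f_k):f_i\in\mathcal F_i\}$ is GC.

Consider a partition $\mathcal Z_1,\dots,\mathcal Z_m$ of $\mathcal Z$ with masses $q_i>0$. Let $\Pi$ denote conditional expectation given the partition, and let $V$ be the space of mean-zero functions that are constant on its cells. Then
$$\ell_\theta=R(\theta)+a_\theta+e_\theta,\qquad a_\theta=\Pi\ell_\theta^\circ\in V,\qquad e_\theta=\ell_\theta-\Pi\ell_\theta.\tag{2}$$
Any uniformly bounded class of functions that are constant on the cells is GC. We call the partition *$\delta$-fine* if $\sup_\theta\|e_\theta\|\le\delta$.

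**Lemma 1.** *A GC model is totally bounded in $L^2(P)$, so $w_r<\infty$ for all $r>0$. It has a $\delta$-fine partition for every $\delta>0$.*

**Proof.** The class $\{(\ell_\theta-\ell_{\theta'})^2\}$ is GC. Hence some fixed finite sample satisfies $\|\ell_\theta-\ell_{\theta'}\|^2\le P_n(\ell_\theta-\ell_{\theta'})^2+\delta^2$ for all $\theta,\theta'$. The loss vectors on this sample lie in the compact set $[0,1]^n$, and $\delta$ is arbitrary, so the model is totally bounded.

Now take a finite $\delta/2$-net of losses, and a partition such that $\|h-\Pi h\|\le\delta/2$ for each $h$ in the net. This partition is $\delta$-fine because $I-\Pi$ is a contraction. ∎

## 3. Isolation of the Almost-Minimizers

We first extract the Gaussian summand. The statement resembles the convolution theorem of Hájek (1970), except that it is uniform in $\theta$ and the other summand need not converge.

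**Lemma 2.** *Fix a GC model and a partition. The samples can be realized together with bounded processes $Y_n$ on $\Theta$ and random vectors $g_n,g\in V$ such that:*

1. *$\langle g_n,h\rangle=\sqrt n(P_n-P)\Pi h$ for all $h\in L^2(P)$;*
2. *$g$ is standard Gaussian in $V$, and $g_n\to g$ almost surely;*
3. *$Y_n$ is independent of $(g_n,g)$;*
4. *$\mathbb E\sup_\theta|\sqrt n\,\widehat R_S(\theta)-Y_n(\theta)-\langle g_n,a_\theta\rangle|\to0$.*

**Proof.** For each cell, draw an independent i.i.d. sequence $Z_{i,1},Z_{i,2},\dots$ from $P(\cdot\mid\mathcal Z_i)$. Independently draw counts $\nu\sim\operatorname{Multinomial}(n,q)$. The first $\nu_i$ terms of each sequence, put in uniformly random order, form a sample with law $P^n$. Define
$$g_n=\sqrt n\sum_i\Big(\frac{\nu_i}{nq_i}-1\Big)1_{\mathcal Z_i},\qquad Y_n(\theta)=\sqrt nR(\theta)+\frac1{\sqrt n}\sum_i\sum_{l\le\lfloor nq_i\rfloor}e_\theta(Z_{i,l}).$$

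Property 1 is a direct calculation. By the central limit theorem, $g_n$ converges in law to a standard Gaussian in $V$. Since $g_n$ determines $\nu$, Skorokhod's theorem lets us realize the counts, independently of the sequences, so that the convergence is almost sure. This gives properties 2 and 3.

For property 4, let $\phi_i(j)=\mathbb E\sup_\theta|\sum_{l\le j}e_\theta(Z_{i,l})|$. The summands have mean zero, so $\phi_i$ is nondecreasing by Jensen's inequality. The class $\{e_\theta1_{\mathcal Z_i}\}$ is GC and centered, so $\mathbb E\phi_i(\nu_i)=o(n)$. Taking $n=\lceil2j/q_i\rceil$, for which $\Pr[\nu_i\ge j]\to1$, gives $\phi_i(j)=o(j)$. Thus for each $\kappa>0$ there is a constant $C_\kappa$ with $\phi_i(j)\le\kappa j+C_\kappa$ for all $i,j$.

By (2), and by conditioning on $\nu$, the expectation in property 4 is at most
$$\frac1{\sqrt n}\sum_i\mathbb E\,\phi_i\big(|\nu_i-\lfloor nq_i\rfloor|\big)\le\frac{m\,[\kappa(\sqrt n+1)+C_\kappa]}{\sqrt n}.$$
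Let $n\to\infty$ and then $\kappa\to0$. ∎

Next we bound the probability of a near-tie for a Gaussian process. Bounds in terms of the width of the whole index set appear in Block et al. (2022, 2024). In our setting, that width can diverge as the partition is refined, so we project onto a smaller convex set.

Recall that if $b,b'$ are the nearest points to $a,a'$ in a closed convex set, then
$$\|b-b'\|^2\le\langle b-b',a-a'\rangle.\tag{3}$$
This follows by adding $\langle a-b,b'-b\rangle\le0$ and $\langle a'-b',b-b'\rangle\le0$. We combine (3) with the usual Gaussian integration by parts for Gibbs weights (see Chatterjee, 2014).

**Lemma 3.** *Let $g$ be standard Gaussian in a Euclidean space $V$. Let $(a_\theta)$ and $(y_\theta)$ be bounded countable families in $V$ and $\mathbb R$. Let $K\subset V$ be compact and convex, and let $b_\theta$ be the nearest point of $K$ to $a_\theta$. Let $M_t$ be the set of $\theta$ for which $y_\theta+\langle g,a_\theta\rangle$ is within $t$ of its infimum. Then, for $t,u>0$,*
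$$\Pr\Big[\sup_{\theta,\theta'\in M_t}\|b_\theta-b_{\theta'}\|>u\Big]\le\frac{8\pi t\,w(K)}{u^2}.$$

**Proof.** After changing the signs of $y$ and $g$, we may consider maximizers. Put $X_\theta=y_\theta+\langle g,a_\theta\rangle$, and let $\xi$ be an independent copy of $g$. We claim that, for $s>0$,
$$\mathbb E\sup_\theta\big(X_\theta+s\langle\xi,b_\theta\rangle\big)-\mathbb E\sup_\theta X_\theta\le s^2w(K).\tag{4}$$

By monotone convergence we may assume that there are $N<\infty$ indices. Define probability weights $\mu_\theta\propto\exp\{\beta(X_\theta+s\langle\xi,b_\theta\rangle)\}$, and let $\bar b=\sum_\theta\mu_\theta b_\theta\in K$. Gaussian integration by parts gives
$$\mathbb E\langle g,\bar b\rangle=\frac\beta2\,\mathbb E\sum_{\theta,\theta'}\mu_\theta\mu_{\theta'}\langle b_\theta-b_{\theta'},a_\theta-a_{\theta'}\rangle,$$
$$\mathbb E\langle\xi,\bar b\rangle=\frac{\beta s}2\,\mathbb E\sum_{\theta,\theta'}\mu_\theta\mu_{\theta'}\|b_\theta-b_{\theta'}\|^2.$$
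By (3), $\mathbb E\langle\xi,\bar b\rangle\le s\,\mathbb E\langle g,\bar b\rangle\le s\,w(K)$. A Gibbs average is within $(\log N)/\beta$ of the maximum, so
$$\max_\theta\big(X_\theta+s\langle\xi,b_\theta\rangle\big)\le\max_\theta X_\theta+s\langle\xi,\bar b\rangle+\frac{\log N}\beta.$$
Taking expectations and letting $\beta\to\infty$ proves (4).

Now let $\Gamma(g)=\mathbb E_\xi\sup_\theta(X_\theta+s\langle\xi,b_\theta\rangle)-\sup_\theta X_\theta$, which is nonnegative by Jensen's inequality. Suppose that $\theta,\theta'\in M_t$ and $\|b_\theta-b_{\theta'}\|>u$. Keeping only these two indices gives
$$\Gamma(g)\ge-t+\frac s2\,\mathbb E_\xi|\langle\xi,b_\theta-b_{\theta'}\rangle|\ge-t+\frac{su}{\sqrt{2\pi}}.$$
The right side equals $t$ when $s=2\sqrt{2\pi}\,t/u$. Markov's inequality and (4) finish the proof. ∎

**Theorem 1.** *For every GC model and all $t,r,u>0$,*
$$\limsup_{n\to\infty}\Pr\Big[\operatorname{diam}\widehat\Theta_S^{t/\sqrt n}>2r+u\Big]\le\frac{8\pi t\,w_r}{u^2}.$$

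**Proof.** Fix a finite $r$-net $H$, a number $\delta\in(0,u/3)$ and a $\delta$-fine partition. Let $K=\operatorname{conv}\{\Pi h^\circ:h\in H\}\subset V$, and let $b_\theta$ be its nearest point to $a_\theta$. The map $h\mapsto\Pi h^\circ$ is the orthogonal projection onto $V$. Hence $\|a_\theta-b_\theta\|\le r$, and $w(K)\le w(H)$ by Jensen's inequality. By (2),
$$\|\ell_\theta-\ell_{\theta'}\|\le|R(\theta)-R(\theta')|+2\delta+2r+\|b_\theta-b_{\theta'}\|.$$

Define $M_{t+\delta}$ as in Lemma 3, with $y=Y_n$. With probability tending to one, $\widehat\Theta_S^{t/\sqrt n}\subseteq M_{t+\delta}$ by Lemma 2, and the risks in $\widehat\Theta_S^{t/\sqrt n}$ differ by at most $\delta$ by (1).

Since $g$ is independent of $Y_n$, Lemma 3 applies conditionally on $Y_n$. The limit superior is therefore at most $8\pi(t+\delta)w(H)/(u-3\delta)^2$. Let $\delta\to0$ and take the infimum over $H$. ∎

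**Corollary 1.** *For every GC model and every $\varepsilon_n=o(n^{-1/2})$, we have $\operatorname{diam}\widehat\Theta_S^{\varepsilon_n}\to0$ in probability.*

**Proof.** For each $t>0$, eventually $\varepsilon_n\le t/\sqrt n$. Apply Theorem 1 with $r=u$ and let $t\to0$. ∎

Structure at scales below $r$ can make the training error very optimistic. Theorem 1 says that this structure does not make ties between distant parameters any more likely than the net allows.

### 3.1 Examples

**Example 1.** Take any countable family of 1-Lipschitz predictors $[0,1]^d\to[0,1]$, such as Lipschitz-constrained networks with rational weights and unrestricted size. Let the loss take values in $[0,1]$ and be Lipschitz in the prediction. The model has supremum-norm entropy $O(r^{-d})$, so it is GC for every $P$. For $d\ge3$, its uniform deviations can have order $n^{-1/d}$, and it need not be Donsker. Corollary 1 applies even if the loss and the family are both nonconvex.

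**Example 2.** Total boundedness cannot replace the GC assumption. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit. Put $\ell_{b,O}(x,y)=1\{y\ne b,\ x\notin O\}$, where $b\in\{0,1\}$ and, for some $j\ge1$, the set $O$ is a union of $j$ rational intervals of total length at most $2^{-j}$. This model is totally bounded. However, some admissible $O$ covers the sample, and then $(0,O)$ and $(1,O)$ are exact minimizers at distance at least $1/\sqrt2$.

## 4. Stability under Resampling

Let $S'$ be obtained from $S$ by replacing $k_n$ observations, at fixed positions, with fresh draws. Throughout this section, fix $0<\varepsilon_n=o(n^{-1/2})$ and put
$$\Delta_n=\sup\big\{\|\ell_\theta-\ell_{\theta'}\|:\theta\in\widehat\Theta_S^{\varepsilon_n},\ \theta'\in\widehat\Theta_{S'}^{\varepsilon_n}\big\}.$$

For a Donsker class, $k_n=o(n)$ implies $\sup_\theta|\widehat R_S(\theta)-\widehat R_{S'}(\theta)|=o_P(n^{-1/2})$, so Corollary 1 controls $\Delta_n$. In Example 1, this supremum can have order $k_n^{1-1/d}/n$, which may be much larger. A further argument is needed.

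### 4.1 Reduction to a Finite Model

We first approximate the minimum of the empirical risk over a fixed region. The use of the Efron–Stein inequality below is in the spirit of del Barrio and Loubes (2019), who use it to describe the fluctuations of a transport cost around a slowly converging mean.

**Lemma 4.** *Let the model be GC, let $A\subseteq\Theta$ be nonempty, and let $\eta\in(0,1]$. There are a finite set $H_A$ of $[0,1]$-valued functions and deterministic numbers $c_n(h)$ such that*
$$\limsup_{n\to\infty}\Pr\Big[\sqrt n\,\Big|\inf_{\theta\in A}\widehat R_S(\theta)-\min_{h\in H_A}\{P_nh+c_n(h)\}\Big|>\eta\Big]\le\eta.$$
*Moreover, $\|h-\ell_\theta\|\le\operatorname{diam}A+\eta$ for all $h\in H_A$ and $\theta\in A$.*

**Proof.** Take a $\delta$-fine partition with $\delta=\eta^2/6$, and use the construction of Lemma 2. Put $F=\sqrt n\inf_{\theta\in A}\widehat R_S(\theta)$.

We first condition on the counts. Suppose that $A$ is finite, and let $\hat\theta$ attain the infimum. Replacing one observation $Z$ by a fresh draw $Z'$ from the same cell increases $F$ by at most $(e_{\hat\theta}(Z')-e_{\hat\theta}(Z))/\sqrt n$. Since $e_{\hat\theta}$ has mean zero on each cell, the one-sided Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
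$$\mathbb E\operatorname{Var}(F\mid\nu)\le\mathbb E\sup_\theta P_n\big(e_\theta^2+\Pi(e_\theta^2)\big)\le2\delta^2+o(1).$$
The last step uses the preservation theorem. The bound extends to countable $A$ by bounded convergence.

For $x\in V$, define the deterministic concave function
$$\Phi_n(x)=\mathbb E\inf_{\theta\in A}\{Y_n(\theta)+\langle x,a_\theta\rangle\}.$$
Properties 3 and 4 of Lemma 2 give $\mathbb E\big|\mathbb E[F\mid\nu]-\Phi_n(g_n)\big|\to0$. Hence $\limsup_n\mathbb E|F-\Phi_n(g_n)|\le\sqrt2\,\delta$, and
$$\limsup_n\Pr\big[|F-\Phi_n(g_n)|>\eta/2\big]\le\eta/2.\tag{5}$$

It remains to approximate $\Phi_n$ by a minimum of finitely many affine functions. Any supergradient $s$ of $\Phi_n$ at $x$ satisfies
$$\langle s,v\rangle\ge\Phi_n(x+v)-\Phi_n(x)\ge\inf_{\theta\in A}\langle v,a_\theta\rangle\quad\text{for all }v\in V.$$
By separation, $s$ lies in the compact set $C_A=\overline{\operatorname{conv}}\{a_\theta:\theta\in A\}$.

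Since $\mathbb E\|g_n\|^2=m-1$, we can fix $L>0$ with $\Pr[\|g_n\|>L]\le\eta/2$ for all $n$. Choose a finite set $H_A\subseteq\operatorname{conv}\{\Pi\ell_\theta:\theta\in A\}$ such that every point of $C_A$ is within $\eta/(4L)$ of some $h^\circ$ with $h\in H_A$. The distance claim of the lemma holds by convexity of the norm. Let
$$\gamma_n(h)=\sup_{\|x\|\le L}\{\Phi_n(x)-\langle x,h^\circ\rangle\}.$$
For $\|x\|\le L$, we have
$$\Phi_n(x)\le\min_{h\in H_A}\{\langle x,h^\circ\rangle+\gamma_n(h)\}\le\Phi_n(x)+\eta/2.\tag{6}$$
The left inequality is immediate. For the right one, take a supergradient $s$ at $x$ and $h\in H_A$ with $\|s-h^\circ\|\le\eta/(4L)$. For every $\|x'\|\le L$,
$$\Phi_n(x')-\langle x'-x,h^\circ\rangle\le\Phi_n(x)+\langle x'-x,s-h^\circ\rangle\le\Phi_n(x)+\eta/2.$$

Finally, $\langle g_n,h^\circ\rangle=\sqrt n(P_nh-Ph)$ for $h\in H_A$. Set $c_n(h)=\gamma_n(h)/\sqrt n-Ph$ and combine (5) with (6). ∎

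**Theorem 2.** *Let the model be GC and let $\eta\in(0,1]$. There are a number $t>0$, a finite family $H$ of $[0,1]$-valued functions, each within $\eta$ of some $\ell_\theta$, and deterministic penalties $c_n$ with the following property. For all large $n$, with probability at least $1-\eta$,*
$$\|\hat h-\ell_\theta\|\le\eta\quad\text{for all }\theta\in\widehat\Theta_S^{t/\sqrt n}\text{ and all }\hat h\in\operatorname*{argmin}_{h\in H}\{P_nh+c_n(h)\}.$$

**Proof.** By Theorem 1, choose $t>0$ with $\limsup_n\Pr[\operatorname{diam}\widehat\Theta_S^{t/\sqrt n}>\eta/3]\le\eta/3$. Split $\Theta$ into nonempty sets $A_1,\dots,A_N$ of diameter at most $\eta/3$. Apply Lemma 4 to each of them with $\eta'=\min\{t/3,\eta/(3N)\}$, and let $H$ be the disjoint union of the resulting sets.

With probability at least $1-2\eta/3-o(1)$, the diameter bound and all $N$ approximations hold. On this event, suppose that $\hat h\in H_{A_j}$. Then $\inf_{A_j}\widehat R_S\le\inf_\Theta\widehat R_S+2\eta'/\sqrt n$, so $A_j$ contains some $\theta'\in\widehat\Theta_S^{t/\sqrt n}$. For every $\theta\in\widehat\Theta_S^{t/\sqrt n}$,
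$$\|\hat h-\ell_\theta\|\le\|\hat h-\ell_{\theta'}\|+\|\ell_{\theta'}-\ell_\theta\|\le\eta/3+\eta'+\eta/3\le\eta.\qquad∎$$

The fine structure of the model thus acts on the trained predictor as a deterministic penalty. This penalty is the same for $S$ and $S'$, because they have the same distribution.

### 4.2 Sensitivity to Resampling

We need a Gaussian bound that does not depend on the size of the finite family. Our proof uses the Brownian martingale approach to noise stability (see Eldan, 2015), together with (3).

**Lemma 5.** *Let $a_1,\dots,a_N$ lie within distance $r$ of a compact convex subset $K$ of a Euclidean space, and let $y_1,\dots,y_N\in\mathbb R$. Let $T(x)=a_j$, where $j$ minimizes $y_j+\langle x,a_j\rangle$. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $(1-\alpha)I$, where $\alpha\in[0,1]$, then for all $u>0$,*
$$\Pr[\|T(g)-T(g')\|>u]\le\frac{12\sqrt\alpha\,w(K)}u+\frac{64r^2}{u^2}.$$

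**Proof.** Distinct vectors $a_j$ tie with probability zero, so $T(g)$ is almost surely well defined. We may assume that $\alpha>0$ and consider maximizers. Let $b_j$ be the nearest point of $K$ to $a_j$. With probability weights $\mu_j(x)\propto\exp\{\beta(y_j+\langle x,a_j\rangle)\}$, put
$$T_\beta=\sum_j\mu_ja_j,\qquad U_\beta=\sum_j\mu_jb_j.$$
Then $U_\beta\in K$ and $\|T_\beta-U_\beta\|\le r$.

Write $g=B_1$ for a Brownian motion $B$ with filtration $(\mathcal F_s)$. Let $J_s$ and $L_s$ be the conditional expectations, given $\mathcal F_s$, of the Jacobians of $T_\beta$ and $U_\beta$ at $B_1$. With $a_{ij}=a_i-a_j$ and $b_{ij}=b_i-b_j$, differentiation gives
$$J_s=\sum_{i,j}\kappa_{ij}a_{ij}a_{ij}^\top,\qquad L_s=\sum_{i,j}\kappa_{ij}b_{ij}a_{ij}^\top,\qquad\kappa_{ij}=\frac\beta2\,\mathbb E[\mu_i\mu_j\mid\mathcal F_s]\ge0.$$

Let $D_s=\operatorname{tr}L_s$. By (3), $D_s\ge\sum\kappa_{ij}\|b_{ij}\|^2$. Thus $D$ is a nonnegative continuous martingale. By integration by parts, its mean is $\mathbb E\langle g,U_\beta(g)\rangle\le w(K)$.

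We use the Frobenius norm and inner product for matrices. Since $J_s$ is positive semidefinite, the Cauchy–Schwarz inequality gives
$$\langle L_s,J_s\rangle=\sum_{i,j}\kappa_{ij}\langle b_{ij},J_sa_{ij}\rangle\le D_s^{1/2}(\operatorname{tr}J_s^3)^{1/2}\le D_s^{1/2}\|J_s\|^{3/2}.$$
Writing $\|J_s\|^2=\langle L_s,J_s\rangle+\langle J_s-L_s,J_s\rangle$, we obtain $\|J_s\|\le(D_s\|J_s\|)^{1/2}+\|J_s-L_s\|$. The arithmetic–geometric mean inequality then yields
$$\|J_s\|\le D_s+2\|J_s-L_s\|.\tag{7}$$

Itô's formula gives
$$I:=T_\beta(g)-\mathbb E[T_\beta(g)\mid\mathcal F_{1-\alpha}]=\int_{1-\alpha}^1J_s\,dB_s.$$
The same representation for $T_\beta-U_\beta$, with the Itô isometry, gives $\mathbb E\int_0^1\|J_s-L_s\|^2ds\le r^2$.

Let $\zeta$ be the first time $s\ge1-\alpha$ at which $D_s\ge\lambda$. Doob's inequality gives $\Pr[\zeta\le1]\le w(K)/\lambda$. By (7),
$$\mathbb E\int_{1-\alpha}^{\zeta\wedge1}\|J_s\|^2ds\le2\alpha\lambda\,w(K)+8r^2.$$
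Apply Chebyshev's inequality to the stopped integral, with $\lambda=u/(2\sqrt\alpha)$:
$$\Pr[\|I\|>u/2]\le\frac{w(K)}\lambda+\frac{8\alpha\lambda\,w(K)+32r^2}{u^2}=\frac{6\sqrt\alpha\,w(K)}u+\frac{32r^2}{u^2}.$$

We can realize $g'$ by continuing $B$ independently after time $1-\alpha$. Then $T_\beta(g)$ and $T_\beta(g')$ have the same conditional law given $\mathcal F_{1-\alpha}$, and a union bound proves the claim for $T_\beta$. Let $\beta\to\infty$ and apply Fatou's lemma. ∎

**Theorem 3.** *Let the model be GC and let $k_n/n\to\alpha\in[0,1]$. For all $r,u>0$,*
$$\limsup_{n\to\infty}\Pr[\Delta_n>u]\le\frac{12\sqrt\alpha\,w_r}u+\frac{64r^2}{u^2}.$$

**Proof.** Fix $0<\eta<\min\{1,u/3\}$ and take $H,c_n$ from Theorem 2. Let $\hat h,\hat h'$ be penalized minimizers for $S,S'$. By Theorem 2 and (1), with probability at least $1-2\eta-o(1)$,
$$\Delta_n\le\|\hat h^\circ-\hat h'^\circ\|+3\eta.$$

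Let $H_r$ be a finite $r$-net and let $K=\operatorname{conv}\{h^\circ:h\in H_r\}$. We work in the span of the centered elements of $H\cup H_r$. Then $w(K)=w(H_r)$, and $h^\circ$ is within $r+\eta$ of $K$ for every $h\in H$.

The function $\hat h$ minimizes $y_n(h)+\sqrt n(P_n-P)h$, where $y_n(h)$ is $\sqrt n(Ph+c_n(h))$ shifted to have minimum zero. The same holds for $\hat h'$, with the same $y_n$. Every subsequence has a further subsequence along which each $y_n(h)$ converges to some $y(h)\in[0,\infty]$.

By the central limit theorem, the two empirical processes on $H$ converge jointly to $\langle g,h^\circ\rangle$ and $\langle g',h^\circ\rangle$, with $g,g'$ as in Lemma 5. Define $T$ from the pairs $(y(h),h^\circ)$ with $y(h)<\infty$. In a Skorokhod representation, almost surely $\hat h^\circ=T(g)$ and $\hat h'^\circ=T(g')$ for all large $n$ in the subsequence. Hence
$$\limsup_n\Pr[\Delta_n>u]\le2\eta+\frac{12\sqrt\alpha\,w(H_r)}{u-3\eta}+\frac{64(r+\eta)^2}{(u-3\eta)^2}.$$
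Let $\eta\to0$ and take the infimum over $H_r$. ∎

**Corollary 2.** *Let the model be GC, and let $\varepsilon_n=o(n^{-1/2})$, $k_n=o(n)$ and $j_n=o(\sqrt n)$. Let $S''$ range over all sequences that differ from $S'$ in at most $j_n$ positions. Then*
$$\sup_{S''}\ \sup\big\{\|\ell_\theta-\ell_{\theta'}\|:\theta\in\widehat\Theta_S^{\varepsilon_n},\ \theta'\in\widehat\Theta_{S''}^{\varepsilon_n}\big\}\to0\quad\text{in probability.}$$
*The statement fails if any one of the three $o(\cdot)$ conditions is weakened to $O(\cdot)$.*

**Proof.** We have $\widehat\Theta_{S''}^{\varepsilon_n}\subseteq\widehat\Theta_{S'}^{\varepsilon_n+2j_n/n}$. Apply Theorem 3 with this larger tolerance and $\alpha=0$, and let $r\to0$.

For the last claim, take the two constant classifiers with fair labels. Their losses are at distance one, and $\sqrt n$ times the difference of their empirical risks is asymptotically standard normal. Fix $c\in(0,1)$. Each of the following events has positive limiting probability: both classifiers are $c/\sqrt n$-almost-minimizers; changing $\lfloor c\sqrt n\rfloor$ labels can reverse their order; resampling $\lfloor cn\rfloor$ labels reverses their order. ∎

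### 4.3 Optimal Rates under Entropy Conditions

Let $N(r)$ be the smallest size of an $r$-net consisting of losses. For $p>0$ and $t,\sigma\in(0,1/2]$, define the following rates.

| Entropy exponent | Tolerance rate $\rho_p(t)$ | Resampling rate $\psi_p(\sigma)$ |
|---|---|---|
| $p<2$ | $\sqrt t$ | $\sigma$ |
| $p=2$ | $\sqrt{t\log(1/t)}$ | $\sigma\log(1/\sigma)$ |
| $p>2$ | $t^{2/(p+2)}$ | $\sigma^{2/p}$ |

**Theorem 4.** *Let $k_n/n\to\sigma^2$.*

*(a) Suppose that the model is GC and $\log N(r)\le Ar^{-p}$ for $r\in(0,1]$. There is a constant $C=C(p,A)$ such that, for all $\lambda\ge1$,*
$$\limsup_n\Pr\big[\operatorname{diam}\widehat\Theta_S^{t/\sqrt n}>\lambda\rho_p(t)\big]\le\frac C{\lambda^2},\qquad\limsup_n\Pr\big[\Delta_n>\lambda\psi_p(\sigma)\big]\le\frac C\lambda.$$

*(b) There are $A,c>0$, depending only on $p$, with the following property. For every $t$, some model as in (a) satisfies*
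$$\liminf_n\Pr\big[\operatorname{diam}\widehat\Theta_S^{t/\sqrt n}\ge c\rho_p(t)\big]\ge c,$$
*and for every $\sigma$, some such model satisfies $\liminf_n\Pr[\Delta_n\ge c\psi_p(\sigma)]\ge c$.*

**Proof.** We first prove (a). Dudley's (1967) entropy bound, applied to a smallest $r$-net, gives
$$w_r\le C\Big(r^{1-p/2}+\int_r^1s^{-p/2}\,ds\Big).$$
Thus $tw_r\le C\rho_p(t)^2$ at $r=\rho_p(t)/4$, and $\sigma w_r\le C\psi_p(\sigma)$ at $r=\psi_p(\sigma)$. Apply Theorem 1 with $u=\lambda\rho_p(t)/2$, and Theorem 3 with $u=\lambda\psi_p(\sigma)$.

For (b), we use finite product models of the form $\ell_\theta=\frac12+\sum_{i\le m}v_i(\theta_i)$. The functions $v_i(\cdot)$ are centered, and different factors lie in orthogonal subspaces. Then $\sqrt n(\widehat R_S(\theta)-\frac12)$ converges, jointly in $\theta$, to $\sum_i\langle g,v_i(\theta_i)\rangle$ with $g$ standard Gaussian. Each factor is minimized separately. If $v$ and $v'$ are the best and second-best choices in a factor, its *margin* is $\langle g,v'-v\rangle/\|v'-v\|$.

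Suppose that the following hold for numbers $d,x,c_0>0$:

- Distinct choices in a factor are at distance at least $d$, and the best two are almost surely at distance at most $4d$.
- With probability at least $c_0$, some factor has margin less than $x$.

If $t\ge4dx$, then switching such a factor to its second-best choice increases the limiting objective by less than $t$. Hence
$$\liminf_n\Pr[\operatorname{diam}\widehat\Theta_S^{t/\sqrt n}\ge d]\ge c_0.\tag{8}$$

If $\sigma\ge x$, write the limits for $S$ and $S'$ as $\sqrt{1-\sigma^2}\,g_0+\sigma\xi$ and $\sqrt{1-\sigma^2}\,g_0+\sigma\xi'$, with $g_0,\xi,\xi'$ independent and standard. Condition on a value of $g_0$ for which some factor has margin less than $x$. After adding $\sigma\xi$, its best choice loses to its second-best with probability at least $\Pr[\mathcal N(0,1)>1]>1/7$. Every other choice loses to the best with probability at least $1/2$. So no choice wins with probability above $6/7$, and the two conditionally independent winners differ with probability at least $1/7$. Hence
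$$\liminf_n\Pr[\Delta_n\ge d]\ge c_0/7.\tag{9}$$

*The case $p>2$.* Let $d$ be small, and let $Z$ consist of $N=\lceil\exp(d^{-p})\rceil$ independent fair signs $s_j$. Use one factor, with $v(j)=d\,s_j/\sqrt2$. All pairwise distances equal $d$, so $\log N(r)\le2r^{-p}$.

The margin is distributed as $1/\sqrt2$ times the gap between the two largest of $N$ independent standard normals. The second largest exceeds $\sqrt{\log N}$ with probability tending to one as $d\to0$. Given that it equals $z>0$, the gap exceeds $u$ with probability at most $e^{-zu}$. For small $d$, we may therefore take $x=2d^{p/2}$ and $c_0=1/2$.

*The case $p\le2$.* Let $Z=(I,U)$, where $\Pr[I=i]=q_i=6/(\pi^2i^2)$ and $U$ is an independent uniform angle. Fix an integer $M\ge3$. Put $m=1$ if $p<2$, and $m=\lfloor M/3\rfloor$ if $p=2$. With $M_i=\lceil M/i\rceil$, let
$$v_i(\theta_i)=\tfrac12\,1\{I=i\}\cos(U-\theta_i),\qquad\theta_i\in\{2\pi l/M_i:0\le l<M_i\}.$$
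Factor $i$ is a regular $M_i$-gon in a plane. Its side length is $\frac{\sqrt3}{\pi i}\sin(\pi/M_i)$, which lies in $[d,4d]$ for $d=1/(2M)$.

The best two vertices are adjacent. The margin is $\|g_i\|\sin\omega_i$, where $g_i$ is the projection of $g$ onto this plane, and $\omega_i$ is uniform on $[0,\pi/M_i]$ and independent of $\|g_i\|$. Since $\Pr[\|g_i\|\le1]>1/3$, the margin is less than $x$ with probability at least
$$\tfrac13\min\{1,\ xM/(\pi i)\}.$$
These events are independent across $i$. Take $x=1/M$ if $p<2$, and $x=1/(M\log M)$ if $p=2$. In both cases the probabilities sum to at least an absolute constant, so $c_0$ can be taken to be an absolute constant.

To check the entropy, note that
$$\|\ell_\theta-\ell_{\theta'}\|^2=\tfrac12\sum_{i\le m}q_i\sin^2\big((\theta_i-\theta_i')/2\big).$$
For $m=1$, this gives $N(r)\le\lceil2\pi/r\rceil$, which suffices for every $p>0$. In general, let $J=\lceil r^{-2}\rceil$. For each $i\le J$, divide the $i$th circle into at most $8J/i$ arcs of length at most $i/J$. Parameters lying in the same arcs have squared distance at most $\frac1{13J}+\frac1{3J}\le r^2$. Thus $N(r)\le(8J)^J/J!\le(8e)^J$, as required for $p=2$.

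In the three cases $p<2$, $p=2$ and $p>2$, the number $x$ has order $d$, $d/\log(1/d)$ and $d^{p/2}$ respectively. The largest admissible $d$ with $4dx\le t$ therefore has order $\rho_p(t)$, and the largest with $x\le\sigma$ has order $\psi_p(\sigma)$. The result follows from (8) and (9). ∎

For the Lipschitz predictors of Example 1 in dimension $d\ge3$, resampling a fraction $\alpha$ of a large sample thus moves the trained loss by $O_P(\alpha^{1/d})$.

## 5. Comparison to the Donsker and Convex Theories

Caponnetto and Rakhlin (2006) approximate the whole empirical process by a Gaussian process. They then bound near-ties by an argument related to the uniqueness lemma of Kim and Pollard (1990). Corollary 1 recovers their convergence theorem for countable classes without the Donsker assumption, and Corollary 2 adds stability under resampling at the optimal order.

They also obtain a power rate in $n$, under an entropy condition and a strong approximation assumption. Theorem 4 is a different kind of statement, since it lets $n\to\infty$ at fixed $t$ or $\sigma$. It needs no strong approximation, covers every entropy exponent, and has matching lower bounds.

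Kur et al. (2023) give finite-sample bounds on the set of almost-minimizers for least squares over closed convex classes. In random design, their bounds involve isometry remainders. Curvature of the loss lets them use tolerances comparable to the minimax squared error, which can exceed $n^{-1/2}$. Corollary 2 shows that such tolerances are impossible for general models. Our results instead allow any bounded loss, a nonconvex or misspecified model, and any set of risk minimizers.

## 6. Concluding Remarks and Future Work

For a fixed bounded model, the uniform law of large numbers alone gives ERM the same stability thresholds as a choice between two classifiers: $n^{-1/2}$ for the optimization error, $\sqrt n$ for adversarial changes, and $n$ for resampling. The complexity of the model enters only through the limiting rates in Theorem 4 and through how large $n$ must be.

Our results are asymptotic in $n$. It remains open whether the rates for $p>2$ hold uniformly over all tolerances $\varepsilon\ge1/n$ and all $k_n\ge1$. Deletion of observations also deserves study, since it changes the sample size and hence the penalties in Theorem 2.
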